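# A One-Fifth Law for the Approximation Trajectory of Matrix Rank Minimization and Its Application to Path-Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao approximates the rank by $\phi_\varepsilon(X)=\mathrm{tr}(X(X^TX+\varepsilon I)^{-1}X^T)$ and regards the minimizers of $\phi_\varepsilon$ as a trajectory that a path-following method might trace to a minimum rank solution. We ask whether this trajectory is a curve. For $p$ linear equations on $m\times n$ matrices, the answer changes at $p=mn/5$. With fewer equations, no linear map that identifies rank-one matrices has a single-valued trajectory for all of them. For Gaussian maps and rank at most $r$, the transition occurs at $mn/5+\Theta(\sqrt{rmn(m+n)})$. Above it, every trajectory is an analytic arc, and an explicit continuation method converges at a dimension-free linear rate. Below it, a matrix of fixed rank $r$ with separated singular values $\sigma_i$ has a trajectory with exactly $r$ jumps. Asymptotically they occur at $\varepsilon=\frac{p}{mn-p}\sigma_i^2$, where the $i$th singular value jumps by $\sigma_i\sqrt{\frac{mn-5p}{mn-p}}$.

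## 1. Introduction

We work in $R^{m\times n}$ with the trace inner product, and write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms. The singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are continued by zeros, and $\|X\|_{(k)}^2=\sum_{i\le k}\sigma_i(X)^2$. The matrices of rank at most $k$ form the set $M_k$. A *unit* matrix has F-norm one.

Let $\mathcal A:R^{m\times n}\to R^p$ be a surjective linear map with $1\le p<mn$. Let $L$ be its kernel and $P$ the orthogonal projector onto $L^\perp$. We call $\mathcal A$ *Gaussian* if its $p\times mn$ matrix has independent standard normal entries. A matrix $X^*$ determines the feasible set
$$C=\{X:\ \mathcal A(X)=\mathcal A(X^*)\}=X^*+L,$$
whose element of least F-norm is $PX^*$. To minimize the rank over a closed set, Zhao [1] proposed the approximation problem
$$\text{Minimize }\ \{\phi_\varepsilon(X)=\mathrm{tr}\big(X(X^TX+\varepsilon I)^{-1}X^T\big):\ X\in C\}.\tag{1.1}$$
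For compact feasible sets he proved that the solutions $X(\varepsilon)$ accumulate only at minimum rank solutions as $\varepsilon\to0$. He then suggested tracing the trajectory $\{X(\varepsilon)\}$ by a continuation method. This presupposes that the trajectory is a curve, which is the question studied here.

Call $\mathcal A$ **$r$-regular** if it is injective on $M_r$ and (1.1) has exactly one optimal solution for every $X^*\in M_r$ and every $\varepsilon>0$. In that case $X(\varepsilon)$ is a continuous curve from $PX^*$ to $X^*$, as shown in section 2. Put
$$\kappa_k=\min\{\|PZ\|_F^2:\ Z\in M_k\text{ unit}\},\qquad \bar\kappa=\max\{\|PZ\|_F^2:\ Z\in M_1\text{ unit}\}.$$
Our first result is that, for every linear map,
$$\kappa_{5r}>\tfrac15\quad\Longrightarrow\quad\mathcal A\text{ is $r$-regular}\quad\Longrightarrow\quad\kappa_{\max\{1,\lfloor r/2\rfloor\}}\ge\tfrac15\quad\Longrightarrow\quad p\ge\tfrac{mn}{5}.\tag{1.2}$$
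Zhao's tractability theorem assumes that a minimum rank element has the least F-norm. By (1.2), regularity depends on whether low-rank elements are within a factor $\sqrt5$ of the least F-norm. Nuclear norm minimization needs only $O(r(m+n))$ Gaussian equations [8], so a continuous trajectory is far more expensive than exact recovery. Our second result describes how the trajectory breaks between these two sampling rates.

The closest earlier work concerns graduated nonconvexity.

- Malek-Mohammadi et al. [2] study a class of smoothed rank functions that contains $\phi_\varepsilon$, and identify the limits of the minimizers at both ends. Their algorithm rests on the expectation that nearby parameters have nearby solutions, and they leave its full analysis open.
- For sparse vectors, Mohimani et al. [3] prove convergence using a quadratic spline whose curvature is tuned to the kernel. Their idea of balancing curvature against a null space constant underlies the first implication in (1.2). For matrices the Hessian couples different singular values, which calls for the estimate in Lemma 2.2.

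Related phenomena are known for penalized least squares. Zhang [4] introduced sparse convexity and characterized continuity of the estimator for designs of full rank. Nikolova [5] showed that nonconvex penalties create a gap between small and large values in a minimizer. Olsson et al. [6] and Carlsson et al. [7] separate stationary points of another rank penalty by monotonicity inequalities, a strategy that we also use. To our knowledge, the lower bound for all maps, the sharp transition and the exact count of jumps are new.

Section 2 contains the curvature estimates. Section 3 proves (1.2) and locates the Gaussian transition. The jumps are determined in section 4, and the consequences for path-following are drawn in section 5.

## 2. Curvature of the approximation function

Define
$$\rho(t)=\frac{t^2}{1+t^2},\qquad \psi(t)=\frac{\rho'(t)}2=\frac{t}{(1+t^2)^2},\qquad \ell(t)=t\psi(t)=\rho(t)(1-\rho(t)).$$
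An odd function acts on a matrix through its singular values. With $\phi=\phi_1$ we have
$$\phi(X)=\sum_i\rho(\sigma_i(X)),\qquad \nabla\phi(X)=2X(I+X^TX)^{-2}=2\psi(X).$$
Since $\phi_\varepsilon(X)=\phi(X/\sqrt\varepsilon)$, any single value of $\varepsilon$ can be scaled to $1$. Then $X\in C$ is stationary exactly when $\psi(X)\in L^\perp$.

Let $Q_X$ be the derivative of $X\mapsto\psi(X)$, which is half the Hessian of $\phi$. Write $\psi[s,t]=(\psi(s)-\psi(t))/(s-t)$, with $\psi[s,s]=\psi'(s)$.

**Lemma 2.1.** *For all real $s,t$,*
$$-\tfrac14\le-4\ell(t)^2\le\psi'(t)\le1,\qquad \psi'(1)=-\tfrac14,\tag{2.1}$$
$$1-\psi[s,t]\le3(\rho(s)+\rho(t)).\tag{2.2}$$

*Proof.* We have $\psi'=(1-\rho)^2(1-4\rho)$, and hence $\psi'+4\ell^2=(1-\rho)^2(1-2\rho)^2$. Together with $0\le\ell\le1/4$, this gives (2.1).

Put $u=1/(1+s^2)$, $v=1/(1+t^2)$ and $A=\rho(s)+\rho(t)$. Direct calculation gives
$$\psi[s,t]=uv(1-A)-(2-A)\,uv\,st.$$
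Here $uv\ge1-A$ and $uv|st|\le\sqrt{\rho(s)\rho(t)}\le A/2$. If $A\le1$, it follows that $\psi[s,t]\ge(1-A)^2-A\ge1-3A$. If $A>1$, then (2.2) follows from (2.1). ∎

The minimizers of $\phi$ need not have low rank. The next lemma shows that the value of $\phi$ can take the place of the rank in a curvature bound. Write
$$\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$
The nonzero eigenvalues of $\widehat X$ are the nonzero numbers $\pm\sigma_i(X)$.

**Lemma 2.2.** (i) *For all $X$ and $G$ we have $Q_X\preceq I$ and*
$$\phi(X+G)\le\phi(X)+2\langle\psi(X),G\rangle+\|G\|_F^2.\tag{2.3}$$

(ii) *Let $X-X'\in L$. Let $\mu\ge0$ satisfy $\psi[s,t]\ge-\mu$ for all eigenvalues $s$ of $\widehat X$ and $t$ of $\widehat{X'}$. (The value $\mu=1/4$ always does.) If $k$ is a positive integer with $(1+\mu)k\ge3(\phi(X)+\phi(X'))$, then*
$$\langle\psi(X)-\psi(X'),X-X'\rangle\ge\big((1+\mu)\kappa_k-\mu\big)\|X-X'\|_F^2.\tag{2.4}$$
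*If the hypotheses hold with $X'=X$, then $\langle Q_XG,G\rangle\ge((1+\mu)\kappa_k-\mu)\|G\|_F^2$ for all $G\in L$.*

*Proof.* For arbitrary $X,X'$, take orthonormal eigenbases with $\widehat Xe_i=s_ie_i$ and $\widehat{X'}f_j=t_jf_j$. Put $G=X-X'$ and
$$g_{ij}=e_i^T\widehat Gf_j=(s_i-t_j)e_i^Tf_j.$$
Since $\psi(\widehat X)=\widehat{\psi(X)}$, we obtain the classical divided difference identity
$$2\langle\psi(X)-\psi(X'),G\rangle=\sum_{i,j}\psi[s_i,t_j]\,g_{ij}^2,\qquad \sum_{i,j}g_{ij}^2=2\|G\|_F^2.\tag{2.5}$$
Apply it with $X'=X-\tau G$, divide by $\tau^2$, and let $\tau\to0$ along a sequence on which the eigenbases converge. This gives the same expression for $2\langle Q_XG,G\rangle$, with $g_{ij}=e_i^T\widehat Gf_j$ and two eigenbases of $\widehat X$. Part (i) now follows from $\psi'\le1$. Both assertions of (ii) reduce to bounding the sum in (2.5).

Put $b_i=3\rho(s_i)/(1+\mu)$ and $b_j'=3\rho(t_j)/(1+\mu)$. By (2.2) and the hypotheses,
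$$1-\psi[s_i,t_j]\le(1+\mu)\min\{1,b_i+b_j'\},\qquad \sum_ib_i+\sum_jb_j'\le2k.$$
Draw $\xi$ uniformly from $(0,1)$. Mark row $i$ of $(g_{ij})$ if $\xi<b_i$, and mark column $j$ if $\xi>1-b_j'$. The entry $(i,j)$ lies in a marked line with probability $\min\{1,b_i+b_j'\}$. The number $K$ of marked lines has mean at most $2k$.

Replacing all entries outside the marked lines by zero leaves a matrix of rank at most $K$. By the Eckart–Young theorem, the squares of the retained entries therefore sum to at most $\|\widehat G\|_{(K)}^2$. This quantity is concave and nondecreasing in $K$, so Jensen's inequality gives
$$\sum_{i,j}\min\{1,b_i+b_j'\}\,g_{ij}^2\le\|\widehat G\|_{(2k)}^2=2\|G\|_{(k)}^2.$$

Finally, let $Z$ be a best approximation of $G\in L$ in $M_k$. Then
$$\|Z\|_F^2=\langle Z-PZ,G\rangle\le\sqrt{1-\kappa_k}\,\|Z\|_F\|G\|_F,$$
and so
$$\|G\|_{(k)}^2\le(1-\kappa_k)\|G\|_F^2\qquad(G\in L).\tag{2.6}$$
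Thus $\sum\psi[s_i,t_j]g_{ij}^2\ge2\big(1-(1+\mu)(1-\kappa_k)\big)\|G\|_F^2$, which proves (ii). ∎

Because $C$ is unbounded, we also need to control the level sets.

**Lemma 2.3.** *Let $X^*\in M_r$, $X\in C$ and $\phi_\varepsilon(X)\le\alpha<j+1$, where $j$ is an integer. Then*
$$\kappa_{j+r}\|X-X^*\|_F^2\le\sum_{i>j}\sigma_i(X)^2\le\frac{\alpha\,\varepsilon}{1-\alpha/(j+1)}.$$

*Proof.* The first inequality follows from (2.6) and $\sigma_{i+r}(X-X^*)\le\sigma_i(X)$. For the second, take $\varepsilon=1$. Every $i>j$ has $\rho(\sigma_i(X))\le\alpha/(j+1)$, and $t^2=\rho(t)/(1-\rho(t))$. Summing over $i>j$ gives the bound. ∎

Suppose that $\mathcal A$ is injective on $M_r$, or equivalently that $\kappa_{2r}>0$, and let $X^*\in M_r$. Since $\phi_\varepsilon(X^*)<r$, optimal solutions of (1.1) exist and satisfy
$$\kappa_{2r}\|X-X^*\|_F^2\le\sum_{i>r}\sigma_i(X)^2\le r(r+1)\varepsilon.\tag{2.7}$$
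They are therefore locally bounded in $(X^*,\varepsilon)$, and limits of optimal solutions are optimal. In particular, *the solution depends continuously on $(X^*,\varepsilon)$ wherever it is unique.*

By (2.7), the solutions tend to $X^*$ as $\varepsilon\to0$. They tend to $PX^*$ as $\varepsilon\to\infty$, because
$$(1-\phi_\varepsilon(X))\|X\|_F^2\le\varepsilon\phi_\varepsilon(X)\le\|PX^*\|_F^2.$$

The last lemma of this section bounds the curvature from above.

**Lemma 2.4.** *Let $X$ be a local minimizer of (1.1) with $\varepsilon=1$. Let $E=USV^T$ be a thin singular value decomposition of a unit matrix. If $XV=U$ and $X^TU=V$, then $\|PE\|_F^2\ge1/5$.*

*Proof.* We may assume that $\kappa=\|PE\|_F^2<1$. The matrix $G=(E-PE)/(1-\kappa)$ satisfies
$$G=E+D\in L,\qquad \langle D,E\rangle=0,\qquad \|D\|_F^2=\frac{\kappa}{1-\kappa}.\tag{2.8}$$
The hypothesis gives $\psi(X+tE)=\psi(X)+U(\psi(I+tS)-\psi(I))V^T$. Hence $Q_XE=-E/4$. As $Q_X$ is self-adjoint and $Q_X\preceq I$, the second-order necessary condition yields
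$$0\le\langle Q_XG,G\rangle=-\frac14+\langle Q_XD,D\rangle\le-\frac14+\frac{\kappa}{1-\kappa}.\qquad∎$$

## 3. The threshold for a continuous trajectory

We begin with the sufficient condition in (1.2).

**Theorem 3.1.** *If $\kappa_{5r}>1/5$, then $\mathcal A$ is $r$-regular. For every $X^*\in M_r$, the trajectory $X(\varepsilon)$ is real analytic on $(0,\infty)$, and $X(\varepsilon)$ is the only stationary point of (1.1) with $\phi_\varepsilon\le25r/24$.*

*Proof.* Injectivity holds because $\kappa_{2r}\ge\kappa_{5r}>0$. Take $\varepsilon=1$. For $X,X'\in C$ with $\phi(X),\phi(X')\le25r/24$, Lemma 2.2 with $\mu=1/4$ and $k=5r$ gives
$$\langle\psi(X)-\psi(X'),X-X'\rangle\ge\frac{5\kappa_{5r}-1}{4}\,\|X-X'\|_F^2.\tag{3.1}$$
The left side vanishes if both points are stationary, so they then coincide. The same lemma shows that the Hessian at the solution is positive definite on $L$. Analyticity follows from continuity and the analytic implicit function theorem. ∎

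Lemma 2.4 does not by itself give a converse, since the solutions might avoid all points of negative curvature. The next proof shows that a continuous solution map cannot avoid them.

**Theorem 3.2.** *If $\mathcal A$ is $r$-regular, then $\kappa_k\ge1/5$ for $k=\max\{1,\lfloor r/2\rfloor\}$. In particular, $p\ge mn/5$.*

*Proof.* Take $\varepsilon=1$, and let $F(Z)$ be the solution of (1.1) for $X^*=Z\in M_r$. The map $F$ is continuous, and (2.7) gives a constant $K$ with $\|F(Z)-Z\|_F\le K$. Let $E=USV^T\in M_k$ be a unit matrix. By Lemma 2.4, it suffices to find $Z$ such that $X=F(Z)$ satisfies $XV=U$ and $X^TU=V$.

*Case $r\ge2$.* The linear space $T$ of all matrices $UA_1+A_2V^T$ lies in $M_{2k}\subseteq M_r$. Let $\Pi$ be the orthogonal projector onto $T$. The continuous map
$$Z\longmapsto UV^T+\Pi(Z-F(Z))$$
sends $T$ into its closed ball of radius $K$ about $UV^T$. By Brouwer's theorem it has a fixed point $Z$. Then $F(Z)-UV^T$ is orthogonal to $T$, which is the required condition.

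*Case $r=1$.* Since $\phi(F(Z))<1$, at most one singular value of $F(Z)$ exceeds $1$. Let $\theta(t)=\mathrm{sign}(t)\max\{|t|-1,0\}$. Then $\Phi(Z)=\theta(F(Z))$ defines a continuous map $M_1\to M_1$ at bounded distance from the identity. We claim that $\Phi$ attains every nonzero $W\in M_1$.

Suppose that $W$ is omitted. For large $R$, consider the compact manifold $\Sigma=\{Z\in M_1:\|Z\|_F=R\}$. For $Z\in\Sigma$, every matrix on the segment from $Z$ to $\Phi(Z)$ has a simple largest singular value, which exceeds $\|W\|$. Taking best rank-one approximations along these segments gives a homotopy in $M_1\setminus\{W\}$ from the inclusion of $\Sigma$ to $\Phi|_\Sigma$. The maps $Z\mapsto\Phi(tZ)$, $0\le t\le1$, then show that the inclusion is null-homotopic in $M_1\setminus\{W\}$.

On the other hand, $M_1$ is a manifold of dimension $d=m+n-1$ near $W$. The cone $\{Z\in M_1:\|Z\|_F\le R\}$ represents the generator of $H_d(M_1,M_1\setminus\{W\};\mathbb Z_2)$, and its boundary is the fundamental class of $\Sigma$. The boundary homomorphism is injective because $M_1$ is contractible. Hence $\Sigma$ is not homologous to zero in $M_1\setminus\{W\}$. This contradiction proves the claim.

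Now write $E=uv^T$, and for $0<\tau<1$ choose $Z_\tau$ with $\Phi(Z_\tau)=\tau E$. Then
$$F(Z_\tau)v=(1+\tau)u,\qquad F(Z_\tau)^Tu=(1+\tau)v.$$
The matrices $Z_\tau$ are bounded, and any limit point as $\tau\to0$ has the required property.

Finally, the values of $\|PZ\|_F^2$ at the $mn$ standard basis matrices sum to $\mathrm{tr}\,P=p$. Therefore $p/mn\ge\kappa_1\ge1/5$. ∎

To apply these theorems to Gaussian maps, we use two published facts.

- If $z$ is the orthogonal projection of a fixed unit vector of $R^N$ onto a uniformly random $d$-dimensional subspace, then
$$\Pr\Big\{\big|\|z\|-\sqrt{d/N}\big|>t\sqrt{d/N}\Big\}\le2e^{-ct^2d}\qquad(t>0)\tag{3.2}$$
with an absolute constant $c>0$ [9, Lemma 5.3.2]. By symmetry, the same holds for a uniformly random unit vector and a fixed subspace.
- The unit matrices in $M_k$ contain a $t$-net with at most $(9/t)^{(m+n+1)k}$ elements, for $0<t<1$ [8, Lemma 3.1].

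The net argument of [8] then gives the following estimate.

**Lemma 3.3.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\mathcal A$ be Gaussian, $\beta=p/mn$ and $k(m+n)\le p$. With probability at least $1-e^{-k(m+n)}$, all unit $Z,W\in M_k$ satisfy*
$$|\langle Z,PW\rangle-\beta\langle Z,W\rangle|\le c_0\beta\sqrt{\frac{k(m+n)}p}\le c_0\sqrt{\frac{k(m+n)}{mn}}.$$

*Proof.* The space $L^\perp$ is uniformly distributed. Apply (3.2) to $Z\pm W$ for all pairs in a $\frac16$-net, with $t$ a large constant multiple of $\sqrt{k(m+n)/p}$. A union bound and polarization give the estimate on the net.

The difference between a unit matrix in $M_k$ and a nearest net point is a sum of two matrices in $M_k$ whose F-norms add up to at most $\sqrt2/6$. Hence the supremum over all pairs is at most $(1-\sqrt2/3)^{-1}<2$ times the maximum on the net. ∎

We can now locate the transition, including the order of its second term.

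**Theorem 3.4.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let $\mathcal A$ be Gaussian, $1\le r\le c_1\min\{m,n\}$ and $\Delta=\sqrt{rmn(m+n)}$. With probability at least $1-5e^{-c_3r(m+n)}$:*

(i) *if $p\ge mn/5+c_2\Delta$, then $\kappa_{5r}>1/5$ and $\mathcal A$ is $r$-regular;*

(ii) *if $p\le mn/5+c_1\Delta$, then $\mathcal A$ is not $r$-regular.*

*Proof.* Take $c_1\le1/50$, so that $5r(m+n)\le mn/5$. Part (i), with $c_2=3c_0$, follows from Lemma 3.3 with $k=5r$ and Theorem 3.1.

In (ii), Theorem 3.2 allows us to assume that $1/5\le\beta\le1/2$. By transposition we may also assume that $m\le n$. Put
$$k=\max\{1,\lfloor r/2\rfloor\}\ge\frac r3,\qquad \omega=\sqrt{\frac{k(m+n)}{mn}}\le1,\qquad \gamma=\frac1{288c_0}.$$
Let $T\subseteq M_k$ be the space of matrices supported on the first $k$ rows, and fix a unit $Z_1\in T$. The space $T'=T\cap Z_1^\perp$ has dimension $kn-1\ge k(m+n)/4$. With $\xi=\|PZ_1\|_F^2$, rotational invariance gives
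$$PZ_1=\xi Z_1+\sqrt{\xi(1-\xi)}\,\Omega,$$
where $\Omega$ is uniform on the unit sphere of $Z_1^\perp$.

By (3.2) and Lemma 3.3, the following three events hold together with the stated probability:

- $|\xi-\beta|\le\gamma\omega$;
- the projection of $\Omega$ onto $T'$ has norm at least $\omega/4$;
- the estimate of Lemma 3.3 holds on $M_k$.

Then $\xi(1-\xi)\ge1/9$, so some unit $Z_2\in T'$ has $\langle Z_2,PZ_1\rangle\ge\omega/12$. For $Z=Z_1-tZ_2\in M_k$ with $t=1/(12c_0)$, we get
$$\|PZ\|_F^2-\beta\|Z\|_F^2\le\Big(\gamma-\frac t6+c_0t^2\Big)\omega=-\gamma\omega.$$
Since $\|Z\|_F^2\le2$,
$$\kappa_k\le\beta-\frac{\gamma\omega}2\le\frac15+\Big(\sqrt3c_1-\frac\gamma2\Big)\omega.$$
For $c_1=\gamma/4$ this is less than $1/5$, and Theorem 3.2 applies. ∎

## 4. Jumps of the trajectory below the threshold

In this section we assume that $\bar\kappa<1/5$. Put
$$\lambda=\frac{\bar\kappa}{1-\bar\kappa}<\frac14,\qquad \bar x=\lambda^{-1/2},$$
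and let $a\in(0,1)$ solve $a+1/a=\bar x$. We first show that the singular values of an optimal solution avoid a whole interval.

**Lemma 4.1.** *If $X$ is an optimal solution of (1.1), then all singular values of $X/\sqrt\varepsilon$ lie in*
$$J=\{s\ge0:\ \ell(s)\le\lambda\}=[0,a]\cup[1/a,\infty).$$

*Proof.* Take $\varepsilon=1$. Let $s>0$ be a singular value with singular vectors $u,v$, and put $E=uv^T$. Lemma 2.4 excludes $s=1$. Choose $G=E+D$ as in (2.8), so that $\|D\|_F^2\le\lambda$.

The difference $\psi(X+tE)-\psi(X)$ is a multiple of $E$, and $\langle\psi(X),G\rangle=0$. Hence $\langle\psi(X+tE),D\rangle=-\psi(s)$. Applying (2.3) at $X+tE$ gives
$$0\le\phi(X+tG)-\phi(X)\le\rho(s+t)-\rho(s)-2\psi(s)t+\lambda t^2.$$
For $t=1/s-s\ne0$, the right side equals $(\lambda-\ell(s))t^2$. ∎

When $P$ is nearly a multiple of the identity on rank-one matrices, each of the leading singular values crosses this gap exactly once.

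**Theorem 4.2.** *For $r\ge1$ and $\eta\in(0,1)$ there is $\delta_0>0$ with the following property. Suppose that $4\lambda\le1-\eta$ and that, for some $\delta\le\delta_0$,*
$$|\langle E,PE'\rangle-\bar\kappa\langle E,E'\rangle|\le\delta\bar\kappa\quad\text{for all unit }E,E'\in M_1.\tag{4.1}$$
*Let $X^*$ have rank $r$ and singular values $\sigma_i$ with $\sigma_{i+1}\le(1-\eta)\sigma_i$.*

*Then the optimal solution of (1.1) is unique and analytic in $\varepsilon$, except at exactly $r$ values $\bar\varepsilon_1>\cdots>\bar\varepsilon_r$. At each $\bar\varepsilon_i$ there are exactly two optimal solutions, and they are the one-sided limits of the trajectory. Moreover,*
$$\bar\varepsilon_i=(1+O(\delta))\,\lambda\sigma_i^2,\qquad \lim_{\varepsilon\to\bar\varepsilon_i^{\pm}}\sigma_i(X(\varepsilon))=\Big(\frac{1\mp\sqrt{1-4\lambda}}2+O(\delta)\Big)\sigma_i.\tag{4.2}$$
*The number $\delta_0$ and the implied constants depend only on $r$ and $\eta$.*

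*Proof.* Put $B=P/\bar\kappa-I$. By (4.1), $\|BZ\|\le\delta\|Z\|_*$ for every $Z$, and consequently $\kappa_k\ge(1-k\delta)\bar\kappa$. For small $\delta_0$ we thus have $\kappa_{2r}\ge\lambda/2$, and (2.7) applies.

Define $w(t)=t+\psi(t)/\lambda$. From (2.1) and $\psi^2\le\ell$ we get
$$w'\ge1-4\lambda\ge\eta\ \text{ and }\ 0\le\psi\le\sqrt\lambda\ \text{ on }J,\qquad w(a)=w(1/a)=\bar x.\tag{4.3}$$
In particular, $w$ is nondecreasing on $J$.

In Steps 1–3 we fix $\varepsilon$ and scale it to $1$. The singular values of $X^*$ become $x_j=\sigma_j/\sqrt\varepsilon$. Those of an optimal solution $X$ are denoted by $s_j$. The *type* of $X$ is the number of $s_j$ that exceed $1$.

*Step 1: location of the singular values.* Put $Y=\psi(X)$ and $Z=X-Y$. Since $PY=Y$ and $PX=PX^*$, we have $P(X^*-Z)=Y$. Therefore
$$w(X)=Z+Y/\bar\kappa=X^*+B(X^*-Z).$$
Let $Z_r$ be the part of $Z$ carried by the first $r$ singular pairs of $X$. Since $0\le s-\psi(s)\le2s\rho(s)\le s^2$ for $s\ge0$, (2.7) gives $\|Z-Z_r\|_*\le r(r+1)$.

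Also $\|Y\|_F^2\le\phi(X)\le r$, and $\|X-X^*\|_F=O(\bar x)$ by (2.7). Thus $X^*-Z_r$ has rank at most $2r$ and F-norm $O(\bar x)$. It follows that $\|X^*-Z\|_*\le K\bar x$, where $K$ depends only on $r$. With $\zeta=K\delta\bar x$, Weyl's inequality gives
$$\|w(X)-X^*\|\le\zeta,\qquad |w(s_j)-x_j|\le\zeta\quad\text{for all }j.\tag{4.4}$$

By (4.3), $s_j>1$ if $x_j>\bar x+\zeta$, and $s_j<1$ if $x_j<\bar x-\zeta$. For small $\delta_0$, the compact intervals
$$\mathcal W_i=\{\varepsilon:\ |\sigma_i/\sqrt\varepsilon-\bar x|\le\zeta\},\qquad i=1,\dots,r,$$
are disjoint. Outside them, the type equals the number of $x_j$ that exceed $\bar x$. In $\mathcal W_i$, the type is $i-1$ or $i$.

*Step 2: each type has at most one optimal solution.* Let $X$ and $X'$ be optimal and of the same type $q$. We verify the hypothesis of Lemma 2.2(ii) with $\mu=(1-\eta/2)\lambda$.

If $st\le0$, then $\psi[s,t]\ge0$. By oddness we may otherwise assume that $s,t>0$. If they lie in the same component of $J$, then $\psi[s,t]\ge-4\lambda^2\ge-\mu$. In the remaining case, say $s\ge1/a$ and $t\le a$, we have $1\le q\le r$ and $w(s)\ge\bar x$. By (4.4),
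$$w(t)\le x_{q+1}+\zeta\le(1-\eta)w(s)+2\zeta\le(1-\eta/2)w(s).$$
Since $0<s-t\le w(s)$, this gives $1+\psi[s,t]/\lambda\ge\eta/2$, as required.

Lemma 2.2 therefore applies with $k=6r$, and its constant satisfies
$$(1+\mu)\kappa_{6r}-\mu\ge\bar\kappa\,(\eta/2-8r\delta)>0.$$
Hence $X=X'$, and the Hessian at every optimal solution is positive definite on $L$. Nonuniqueness can thus occur only in some $\mathcal W_i$, with exactly two solutions, of types $i-1$ and $i$. Call such a value of $\varepsilon$ a *tie*.

*Step 3: comparison of the two solutions at a tie.* Let $X$ have type $i-1$ and $X'$ type $i$. We claim that
$$\sum_j\ell(s_j)-\sum_j\ell(s_j')=\sqrt{1-4\lambda}+O(\delta)>0.\tag{4.5}$$
By stationarity, $\sum_j\ell(s_j)=\langle Y,X\rangle=\langle Y,X^*\rangle$. Let $W_r$ be the part of $w(X)$ carried by the first $r$ singular pairs. By (4.4), $\|X^*-W_r\|\le2\zeta$, and hence $\|X^*-W_r\|_*\le4r\zeta$. Since $\|Y\|\le\sqrt\lambda$ and $\zeta\sqrt\lambda=K\delta$,
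$$\sum_j\ell(s_j)=\sum_{j\le r}h(s_j)+O(\delta),\qquad h=\psi w.$$
The same formula holds for $X'$.

Differentiation gives $h'=2\psi\,(w'-2\rho)$, so $|h'|\le6\eta^{-1}\sqrt\lambda\,w'$ on $J$. Thus $h(s)-h(t)=O(\delta)$ whenever $s,t$ lie in the same component of $J$ and $|w(s)-w(t)|\le2\zeta$. This applies to the pairs $(s_j,s_j')$ with $j\ne i$, and to the pairs $(s_i,a)$ and $(s_i',1/a)$. Finally,
$$h(a)-h(1/a)=\lambda\bar x\,(1/a-a)=\sqrt{1-4\lambda}\ge\sqrt\eta,$$
which proves (4.5).

*Step 4: counting the ties.* We return to the unscaled problem. Since $\varepsilon\,\partial_\varepsilon\phi_\varepsilon(X)=-\sum_j\ell(s_j)$, inequality (4.5) says that $\partial_\varepsilon\phi_\varepsilon(X)<\partial_\varepsilon\phi_\varepsilon(X')$ at a tie $\bar\varepsilon$. Any optimal solution $X_\varepsilon$ for the parameter $\varepsilon$ satisfies
$$\phi_\varepsilon(X_\varepsilon)-\phi_{\bar\varepsilon}(X_\varepsilon)\le\phi_\varepsilon(X)-\phi_{\bar\varepsilon}(X).$$
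If $X_\varepsilon\to X'$ along a sequence $\varepsilon\downarrow\bar\varepsilon$, division by $\varepsilon-\bar\varepsilon$ would contradict the strict inequality of the derivatives. Hence all optimal solutions tend to $X$ as $\varepsilon\downarrow\bar\varepsilon$. In the same way they tend to $X'$ as $\varepsilon\uparrow\bar\varepsilon$.

So every tie is isolated, and the type rises by one as $\varepsilon$ decreases through it. Near any other value of $\varepsilon$ the type is constant, by continuity and Lemma 4.1. Each $\mathcal W_i$ therefore contains finitely many ties. By Step 1 the type rises by exactly one across $\mathcal W_i$, so this interval contains exactly one tie $\bar\varepsilon_i$.

Analyticity elsewhere follows from Step 2 and the implicit function theorem. The first formula in (4.2) restates $\bar\varepsilon_i\in\mathcal W_i$. The second follows from $|s_i-a|\le2\zeta/\eta$ and $|s_i'-1/a|\le2\zeta/\eta$, because $a^{\pm1}/\bar x=(1\mp\sqrt{1-4\lambda})/2$. ∎

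The constants do not depend on $\lambda$ or on the condition number of $X^*$. The theorem therefore reaches down to a number of equations proportional to $m+n$.

**Corollary 4.3.** *For $r\ge1$ and $\eta\in(0,1/5)$ there is a constant $K$ with the following property. Let $\mathcal A$ be Gaussian with $K(m+n)\le p\le(1/5-\eta)mn$, and put $\delta=\sqrt{(m+n)/p}$. With probability at least $1-e^{-(m+n)}$, the trajectory of every $X^*$ as in Theorem 4.2 has exactly $r$ jumps. The $i$th jump occurs at*
$$\bar\varepsilon_i=(1+O(\delta))\,\frac{p}{mn-p}\,\sigma_i^2,$$
*and there the $i$th singular value changes by*
$$(1+O(\delta))\,\sigma_i\sqrt{\frac{mn-5p}{mn-p}}.$$

*Proof.* Lemma 3.3 with $k=1$ gives $\bar\kappa=(1+O(\delta))p/mn$, and it gives (4.1) with $O(\delta)$ in place of $\delta$. For large $K$ we also have $1-4\lambda=(1-5\bar\kappa)/(1-\bar\kappa)\ge\eta$. Now apply Theorem 4.2. ∎

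## 5. Application to path-following

Above the threshold, the continuation method suggested in [1] needs only one gradient projection step, of the kind used in [2, 3], for each value of the parameter.

**Theorem 5.1.** *Let $0<\nu\le(5\kappa_{5r}-1)/4$ and $0\ne X^*\in M_r$. Starting from $X_0=PX^*$ and $\varepsilon_0=\|X_0\|_F^2/r$, set*
$$X_{j+1}=X_j-(I-P)\big(\varepsilon_j^2X_j(X_j^TX_j+\varepsilon_jI)^{-2}\big),\qquad \varepsilon_{j+1}=(1-\nu/25)\,\varepsilon_j.$$
*Then $\|X_j-X^*\|_F^2\le8(1-\nu/25)^j\|X_0\|_F^2$ for all $j$.*

*Proof.* Put $\alpha=25r/24$. We show by induction that $\phi_{\varepsilon_j}(X_j)\le\alpha$. This holds for $j=0$ because $\phi_\varepsilon(X)\le\|X\|_F^2/\varepsilon$.

For the inductive step, scale $\varepsilon_j$ to $1$ and let $\bar X$ be the optimal solution. Put $G=X_j-\bar X$, $R=(I-P)\psi(X_j)$ and $f(t)=\phi(\bar X+tG)$. If $G\ne0$, then (3.1) gives $f'(t)>0$ whenever $t>0$ and $f(t)\le\alpha$. So $f$ cannot return to the level $\alpha$ after exceeding it. As $f(1)\le\alpha$, we have $f\le\alpha$ on $[0,1]$.

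Applying (3.1) again gives $f'(t)\le f'(1)-2\nu(1-t)\|G\|_F^2$. Integration yields
$$\phi(X_j)-\phi(\bar X)\le2\langle R,G\rangle-\nu\|G\|_F^2\le\|R\|_F^2/\nu.$$
Together with (2.3) and $\phi(\bar X)\le r$, this gives
$$\phi(X_{j+1})\le\phi(X_j)-\|R\|_F^2\le(1-\nu)\alpha+\nu r=(1-\nu/25)\alpha.$$
Since $\phi_{t\varepsilon}\le\phi_\varepsilon/t$ for $0<t\le1$, the induction is complete. Lemma 2.3, applied with the integer $4r$, now gives
$$\|X_j-X^*\|_F^2\le5\cdot\frac{25r}{24}\cdot\frac{96}{71}\,\varepsilon_j\le8r\varepsilon_j.\qquad∎$$

Below the threshold, one might hope to follow local minimizers instead of global ones, or to let $\varepsilon$ vary nonmonotonically. Neither is possible, whatever the right-hand side.

**Theorem 5.2.** *Let $\bar\kappa<1/5$, and let $X^*$ be any matrix with $\mathcal A(X^*)\ne0$. There is no continuous path $(X_t,\varepsilon_t)$, $0<t<1$, such that $X_t$ is a local minimizer of $\phi_{\varepsilon_t}$ on $C$ for every $t$, $(X_t,\varepsilon_t)\to(PX^*,\infty)$ as $t\to0$, and $\varepsilon_t\to0$ as $t\to1$.*

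*Proof.* The ratio $\|X_t\|/\sqrt{\varepsilon_t}$ tends to $0$ as $t\to0$. It tends to $\infty$ as $t\to1$, because $C$ has positive distance from the origin. For some $t$, therefore, $X_t/\sqrt{\varepsilon_t}$ has the singular value $1$. Lemma 2.4 then gives $\bar\kappa\ge1/5$, a contradiction. ∎

By Lemma 3.3, a Gaussian map with $m+n\le p<mn/5-c_0\sqrt{mn(m+n)}$ satisfies $\bar\kappa<1/5$ with probability at least $1-e^{-(m+n)}$.

## 6. Conclusions

The second derivative of $t^2/(1+t^2)$ ranges over $[-\frac12,2]$. The ratio $1:4$ of these extremes leads to the sharp requirement $p\ge mn/5$ for the solutions of (1.1) to form curves for all low-rank data. Gaussian maps attain this bound up to a term of order $\sqrt{rmn(m+n)}$. Below it, their trajectories consist of $r+1$ analytic arcs separated by explicit jumps, for fixed rank and separated singular values.

For an arbitrary map that is injective on $M_1$ and has $p<mn/5$, we have proved that some trajectory is multivalued, without deciding whether it jumps or branches. Also, Theorem 5.2 concerns continuous paths of minimizers. It does not rule out descent methods that pass from one branch to another.
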